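# Encoding Separable Convex Programs on Parallel Uniform Machines with Preemptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ jobs of equal length that are processed with preemptions on $m$ uniform machines, where $m$ is part of the input. The cost is $\sum f_j(C_j)$, with convex non-decreasing functions $f_j$ whose pairwise differences are monotonic. Kravchenko and Werner reduced this problem to minimizing a separable convex function under linear constraints. We ask whether their reduction can be reversed, and we show that it can. Every feasible separable convex program with bounded variables, rational linear constraints and Lipschitz terms can be written as such a scheduling problem of polynomial size. It suffices that one machine has speed 2 and all others have speed 1. For the criterion $\sum (C_j+T_j)$ and speeds 1 and 2, every non-empty polytope given by rational inequalities is an affine image of the set of sorted optimal completion time vectors of an instance of polynomial size. In contrast, we solve problem $Q \mid p_j=p, \text{pmtn} \mid \sum T_j$ greedily with $O(n\log n+mn)$ arithmetic operations. Finally, we classify the criteria $\sum g(C_j-d_j)$, where $g$ is a fixed rational piecewise linear convex non-decreasing function. If $g$ has at most one positive slope, the greedy algorithm applies. Otherwise, with unrestricted speeds, a linear program with $D$ variables and $D$ constraints reduces to an instance with $O(D^2)$ jobs in nearly quadratically many operations.

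**Keywords:** parallel uniform machines, equal processing times, total tardiness, linear programming, universality

# 1 Introduction

We are given jobs $J_1,\dots,J_n$, each of length $p$ and available at time 0, and machines $M_0,\dots,M_{m-1}$ with speeds $s_0\ge\dots\ge s_{m-1}>0$. A job may be preempted and may change machines. At any moment, it occupies at most one machine, and a machine holds at most one job. Job $J_j$ incurs the cost $f_j(C_j)$, where $C_j$ is its completion time. If it has a due date $d_j$, its tardiness is $T_j=\max\{0,C_j-d_j\}$. Numerical data are rational, and $\tilde O$ hides logarithmic factors.

We call $f_1,\dots,f_n$ *admissible* if they are convex and non-decreasing and $f_i-f_j$ is non-decreasing for $i<j$. The notation $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$ always refers to admissible functions. A schedule is *ordered* if $C_1\le\dots\le C_n$.

Kravchenko and Werner [7] reduced this problem to a separable convex program with linear constraints. For $\sum T_j$, they obtained a linear program with $O(mn^3)$ variables and constraints. They call the scheduling problem and the convex problem equivalent, but their reduction goes in one direction only. This suggests a question: *is a general-purpose solver merely convenient here, or can these very special scheduling instances express arbitrary separable convex programs?*

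We show that they can, and that the boundary is sharp in two respects.

- **Machines.** On identical machines, piecewise linear costs lead to a minimum cost circulation problem. Doubling the speed of one machine suffices to express every feasible bounded program with rational linear constraints and separable convex Lipschitz costs (Theorem 3).
- **Criterion.** Each of $\sum C_j$ and $\sum T_j$ is minimized by a greedy recursion (Theorem 2). Their sum expresses every rational polytope, already with speeds 1 and 2 (Theorem 4). With unrestricted speeds, so does $\sum g(C_j-d_j)$ for every rational piecewise linear convex non-decreasing $g$ with two different positive slopes (Theorem 5).

These are not NP-hardness results. The constructions copy the given constraints into a scheduling instance without solving them, and they reproduce the whole solution set. We call this property *universality*.

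For identical machines, total tardiness was known to be polynomially solvable [1], and a linear program of size $O(mn)$ for more general criteria is given in [11]. Lushakova [8] solved problem $Q2 \mid p_j=p, \text{pmtn} \mid \sum T_j$ in $O(n\log n)$ time. To our knowledge, linear programming has remained the only method for an arbitrary number of uniform machines. Strongly polynomial algorithms for general linear programs appeared in 2026, but with large exponents, see [14]. The NP-hardness proofs of Kravchenko and Werner that were refuted in [10] are not used here.

The models for our universality theorems are the results of Itai [6] on two-commodity flows, of De Loera and Onn [4] on three-way transportation polytopes, and of Průša and T. Werner [12] on the local marginal polytope. From this line of work we take the ideas of expanding coefficients in binary and of using linear equations to let two values cross in a grid. We know of no earlier result of this kind for the present problem.

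Section 2 gives a formulation with $n$ variables, and Section 3 derives the greedy algorithm from it. Sections 4, 5 and 6 contain the three universality theorems and can be read independently of each other. Section 7 lists open questions.

# 2 Problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$

Put $s_q=0$ for $q<0$ and for $q\ge m$, and let $L$ be the lower triangular $n\times n$ matrix with entries $L_{kj}=s_{k-j}$. For a vector $C$, let $P_k=C_1+\dots+C_k$, with $P_k=0$ for $k\le0$. Then

$$(LC)_k=\sum_{j=1}^k s_{k-j}C_j=s_0P_k-\sum_{q=1}^m(s_{q-1}-s_q)P_{k-q}. \tag{2.1}$$

We use the following program. Minimize

$$\sum_{j=1}^n f_j(C_j) \tag{2.2}$$

subject to

$$(LC)_k\ge kp,\qquad C_k\ge0,\qquad k=1,\dots,n. \tag{2.3}$$

The first statement specializes classical feasibility conditions, see [9, 13]. We prove it for completeness.

**Statement 1** *Let $0\le C_1\le\dots\le C_n$. A schedule that finishes every job $J_j$ by time $C_j$ exists if and only if (2.3) holds.*

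**Proof:** For a set $Y$ of jobs, let $r_Y(t)$ be the total speed of the $i$ fastest machines, where $i$ is the number of jobs $J_j\in Y$ with $C_j>t$. The set $Y$ can receive at most $\int_0^\infty r_Y(t)\,dt$ units of work before its deadlines. For $Y=\{J_1,\dots,J_k\}$, this integral equals $(LC)_k$, which proves necessity. For any other set of $k$ jobs, the integral is at least $(LC)_k$.

Now assume (2.3). The vectors $v$ of amounts of work that can be given to the jobs before their deadlines form a polytope. If none of them dominates $(p,\dots,p)$, there is a vector $\pi\ge0$ with $\sum\pi_jv_j<p\sum\pi_j$ for all such $v$. List the jobs by non-increasing $\pi_j$. At each time, assign the jobs whose deadlines have not passed to the fastest machines in list order. The set $Y$ of the first $k$ listed jobs receives $\int r_Y\ge kp$ units, for every $k$. Summation by parts gives $\sum\pi_jv_j\ge p\sum\pi_j$, a contradiction. □

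Program (2.2)–(2.3) does not require $C$ to be sorted. The reason is that isotonic regression, see [2], sorts a feasible solution at no cost.

**Statement 2** *For every solution $C$ of (2.3), there is a sorted solution $\bar C$ whose cost and prefix sums do not exceed those of $C$. If $C\ge d$ for a sorted vector $d$, then $\bar C\ge d$.*

**Proof:** Let $\bar P_0,\dots,\bar P_n$ be the greatest convex minorant of $P_0,\dots,P_n$, and put $\bar C_j=\bar P_j-\bar P_{j-1}$. Since $\bar P\ge0$ and $\bar P_0=0$, the sequence stays convex when it is extended by zeros to negative indices. Hence $\bar C$ is sorted and non-negative. The sequence

$$\Phi_k=\frac1{s_0}\Big(kp+\sum_{q=1}^m(s_{q-1}-s_q)\bar P_{k-q}\Big),\qquad k=0,\dots,n,$$

is convex, and $\Phi\le P$ by (2.1) and (2.3). Therefore $\Phi\le\bar P$, which means that $\bar C$ satisfies (2.3).

The sequences $P$ and $\bar P$ agree at $0$ and at $n$. Let $a<e$ be consecutive indices at which they agree. Then $\bar C_j$ has a common value $t$ for $a<j\le e$. The right derivative $\gamma_j$ of $f_j$ at $t$ is non-increasing in $j$, so

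$$\sum_{j=a+1}^e\big(f_j(C_j)-f_j(t)\big)\ge\sum_{j=a+1}^e\gamma_j(C_j-t)=\sum_{j=a+1}^{e-1}(\gamma_j-\gamma_{j+1})(P_j-\bar P_j)\ge0.$$

Finally, $t=P_e-\bar P_{e-1}\ge C_e$. Thus $C\ge d$ implies $t\ge d_e\ge d_j$ for $j\le e$. □

**Theorem 1** *Problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$ and program (2.2)–(2.3) have the same optimal value. The completion time vector of an ordered optimal schedule is an optimal solution of the program. Conversely, a sorted optimal solution $C$ is such a vector, provided that $f_j(t)<f_j(C_j)$ for all $j$ and all $t<C_j$.*

**Proof:** If $i<j$ and $C_i>C_j$, exchanging $J_i$ and $J_j$ does not increase the cost [7]. So every schedule can be made ordered, and its completion times then satisfy (2.3). By Statements 1 and 2, every solution of (2.3) yields a schedule of no larger cost. This proves the first two claims. For the last one, take a schedule that meets the deadlines $C_j$. If some job finished earlier, the cost would be below the optimum. □

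**Statement 3** *Let all speeds be 1, and let $f_j(t)=f_j(0)+\sum_i w_{ji}\max\{0,t-b_{ji}\}$ with $w_{ji},b_{ji}\ge0$ and $h$ terms in total. Then (2.2)–(2.3) is dual to a minimum cost circulation problem with $n+1$ nodes and $2n+h$ arcs.*

**Proof:** Up to a constant, we minimize $\sum w_{ji}\tau_{ji}$ subject to $\tau_{ji}\ge0$ and

$$P_j-P_{\max\{j-m,0\}}\ge jp,\qquad P_j-P_{j-1}\ge0,\qquad \tau_{ji}+P_{j-1}-P_j\ge-b_{ji}.$$

Only differences of the $P_j$ occur, so the dual variables form a circulation on the nodes $0,\dots,n$. The three kinds of constraints give an uncapacitated arc $(\max\{j-m,0\},j)$ of cost $-jp$, an uncapacitated arc $(j-1,j)$ of cost $0$, and arcs $(j,j-1)$ of capacity $w_{ji}$ and cost $b_{ji}$. □

# 3 A greedy algorithm for problem $Q \mid p_j=p, \text{pmtn} \mid \sum T_j$

The algorithm has two steps.

1. Number the jobs so that $0\le d_1\le\dots\le d_n$, and compute
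$$C_k^*=\max\Big\{d_k,\ \frac1{s_0}\Big(kp-\sum_{j<k}s_{k-j}C_j^*\Big)\Big\},\qquad k=1,\dots,n. \tag{3.1}$$
2. Construct a schedule that meets the deadlines $C_k^*$.

**Theorem 2** *The schedule in Step 2 exists. It minimizes $\sum w_jT_j$ simultaneously for all weights $w_1\ge\dots\ge w_n\ge0$, and in particular it minimizes $\sum T_j$. It can be found with $O(n\log n+mn)$ arithmetic operations. Step 1 alone needs $\tilde O(n)$ operations.*

**Proof:** The functions $w_j\max\{0,t-d_j\}$ are admissible. In program (2.2)–(2.3), we may require $C\ge d$, since raising $C_j$ to $d_j$ preserves feasibility and cost. By (2.1), the constraints then become

$$P_k\ge\max\Big\{P_{k-1}+d_k,\ \frac1{s_0}\Big(kp+\sum_{q=1}^m(s_{q-1}-s_q)P_{k-q}\Big)\Big\}. \tag{3.2}$$

The prefix sums $P^*$ of $C^*$ satisfy (3.2) with equality. The right-hand side is non-decreasing in the earlier prefix sums. By induction, $P^*\le P$ for every solution $P$ of (3.2). With $w_{n+1}=0$, the objective equals

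$$\sum_{k=1}^n(w_k-w_{k+1})P_k-\sum_{j=1}^n w_jd_j,$$

so $C^*$ is optimal.

Applied to $C^*$, Statement 2 gives a sorted vector whose prefix sums satisfy (3.2) and are at most $P^*$. This vector must be $C^*$ itself. Hence the schedule exists by Statement 1, and it is optimal by Theorem 1.

After sorting, (3.1) takes $O(mn)$ operations. The algorithm of Sahni and Cho [13] constructs a preemptive schedule that meets given feasible deadlines with $O(n\log n+mn)$ operations. Alternatively, (3.1) can be evaluated by divide and conquer: compute the first half of the values, add their contributions to the later sums by one polynomial multiplication, and continue with the second half. With fast multiplication [5], this takes $\tilde O(n)$ operations. □

For $d=0$, recursion (3.1) gives the completion times of the classical rule that always runs the first unfinished jobs on the fastest machines. This covers $\sum C_j$ and, with the jobs numbered by non-increasing weight, $\sum w_jC_j$.

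# 4 Universality of problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$

From now on, $A$ is an integer $r\times N$ matrix with rows $A_i$, the vector $b$ is integer, and

$$X=\{x\in[0,1]^N: Ax\ge b\}. \tag{4.1}$$

Any rational linear system with given bounds on the variables takes this form after shifting and scaling. Let $\varphi_1,\dots,\varphi_N$ be convex functions on $[0,1]$ with a given integer Lipschitz constant $\Lambda$.

**Theorem 3** *Let $X\neq\emptyset$. In time polynomial in the encoding length of $A,b,\Lambda$, one can construct an instance of problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$ with speeds $2,1,\dots,1$ and the following property. The completion time vectors of its ordered optimal schedules are in affine bijection with the minimizers of $\sum\varphi_l(x_l)$ over $X$, and each $x_l$ is an affine function of one completion time. Each $f_j$ is built from linear pieces and at most one rescaled copy of some $\varphi_l$.*

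**Proof:** Take $p=1$ and $m=6N+16$. For $z\in\mathbb R^n$ with prefix sums $u_k$, formula (2.1) gives $(Lz)_k=2u_k-u_{k-1}-u_{k-m}$. We first express $X$ by a system

$$(Lz)_k=0\quad(k\in E),\qquad z_j\in I_j\quad(j=1,\dots,n), \tag{4.2}$$

where $E$ is a set of indices and the $I_j$ are closed intervals. Then we enforce this system by admissible costs.

*Registers.* The jobs form $\rho$ rounds of $m$ consecutive jobs, so $n=\rho m$. Put $I_j=\{0\}$ for even $j$. For odd $j$, put $I_j=\mathbb R$ unless stated otherwise. For $k=(t-1)m+2i$ with $1\le i\le m/2$, we call $v_i^t=u_k=u_{k-1}$ the value of register $i$ after round $t$. All registers start with $v_i^0=0$, and

$$(Lz)_k=v_i^t-v_i^{t-1},\qquad (Lz)_{k-1}=2v_i^t-v_{i-1}^t-v_i^{t-1},\qquad z_{k-1}=v_i^t-v_{i-1}^t,$$

where the last two identities require $i\ge2$.

Thus register $i$ keeps its value if we put $k$ into $E$. We do so for every register that is not assigned in the round. A round can then carry out any one of four instructions:

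- *guess* $v_i$: impose no condition on it;
- *copy* a neighbour into $v_i$: require their difference to lie in $\{0\}$;
- *average*, $v_i:=(v_{i-1}+v_i)/2$: put $k-1$ into $E$;
- *test* $v_i-v_{i-1}\in I$: set $I_{k-1}=I$.

The last register is never assigned, so $m,2m,\dots,n\in E$.

Call the $N+3$ registers $1,4,\dots,3N+7$ *main*. Suppose that two consecutive main registers hold $(a,c)$. By copying, the four registers from the one to the other hold $(a,a,a,c)$. We can now test $c-a$, or turn the pair into $(a,a)$ or $(a,(a+c)/2)$. We can also guess the second register, average in the third, and test that the third and fourth are equal. This forces the guess to be $2c-a$, and by copying we obtain the pair $(2c-a,c)$ or the pair $(a,2c-a)$. With $e=(a+c)/2$, the sequence

$$(a,c)\to(a,e)\to(c,e)\to(c,a)$$

exchanges the two values. Hence all these operations are available for any two main registers. Using a main register that holds 0, we can double and negate a value, and therefore also add and subtract.

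Now guess $x_1,\dots,x_N$ in $N$ main registers and test $x_l-0\in[0,1]$ for each $l$. Let $j(l)$ be the job used by this test, so that $z_{j(l)}=x_l$. Compute each $A_ix$ in the two spare main registers from the binary expansions of the coefficients, and test $A_ix-0\in[b_i,\infty)$.

The number $\rho$ of rounds is polynomial. Every register value is a uniquely determined linear function of $x$, so the solution set $Z$ of (4.2) is in linear bijection with $X$. For $x\in X$, all register values are at most $3^\rho$ in absolute value. Hence $Z\subset(-R,R)^n$ for $R=3^{\rho+1}$.

*Penalties.* Let $\psi_{j(l)}$ be $\varphi_l$, extended with slope $-\Lambda$ to the left of 0 and slope $\Lambda$ to the right of 1. Let all other $\psi_j$ be zero. Denote the minimum of $\sum\varphi_l(x_l)$ over $X$ by $\varphi^*$, and put

$$\operatorname{viol}(z)=\sum_j\operatorname{dist}(z_j,I_j)+\sum_{k\in E}|(Lz)_k|.$$

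We use the following consequence of the sensitivity theorem in [3]. Suppose that a feasible system of linear inequalities in $n$ variables has an integer matrix whose subdeterminants are at most $\Theta$ in absolute value. Then a point that violates no inequality by more than $\nu$ is within $\ell_\infty$-distance $n\Theta\nu$ of a solution. For (4.2), we may take $\Theta=2^nn!$, which gives

$$\sum_j\psi_j(z_j)\ge\varphi^*-\Lambda n^2\Theta\operatorname{viol}(z).$$

Put $K=\Lambda n^2\Theta+1$ and $w_j=\sum_{k\in E}s_{k-j}$. Since $E$ contains $m,2m,\dots,n$, we have $1\le w_j\le m+1$. The function

$$F_j(t)=\psi_j(t)+K\operatorname{dist}(t,I_j)+3Kw_jt$$

is convex, with slopes between $K$ and $\Gamma=(3m+5)K$. Moreover, $\sum w_jz_j=\sum_{k\in E}(Lz)_k$. Therefore

$$\sum_jF_j(z_j)\ge\varphi^*+\operatorname{viol}(z)\qquad\text{whenever }(Lz)_k\ge0\text{ for all }k\in E, \tag{4.3}$$

while $\sum F_j(z_j)=\sum\varphi_l(x_l)$ on $Z$.

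*The instance.* Let $\hat C$ solve $(L\hat C)_k=k$ for all $k$. Its gaps $\gamma_j=\hat C_j-\hat C_{j-1}$, where $\hat C_j=0$ for $j\le0$, satisfy $\gamma_1=1/2$ and $\gamma_j=(\gamma_{j-1}+\gamma_{j-m})/2$ for $j\geq 2$. So $\gamma_j\ge2^{-n}$ for $1\le j\le n$. Put $\beta_k=0$ for $k\in E$ and $\beta_k=(m+1)R$ otherwise, and define

$$\varepsilon=\frac{2^{-n-2}}{R+\|L^{-1}\beta\|_\infty},\qquad C^0=\hat C+\varepsilon L^{-1}\beta.$$

The windows $[C_j^0-\varepsilon R,\,C_j^0+\varepsilon R]$ lie on the positive axis, are disjoint, and follow the order of the jobs.

Set $f_j(C_j^0+\varepsilon t)=F_j(t)$ for $|t|\le R$. Continue $f_j$ with slope 0 to the left of its window and with slope $\Gamma/\varepsilon$ to the right. These functions are convex and non-decreasing. If $i<j$, then at every time $f_j$ has slope 0 or $f_i$ has the largest possible slope $\Gamma/\varepsilon$. So the functions are admissible.

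For $z\in[-R,R]^n$, the vector $C=C^0+\varepsilon z$ satisfies $(LC)_k-k=\varepsilon(\beta_k+(Lz)_k)$. It is thus feasible for (2.3) exactly when $(Lz)_k\ge0$ for all $k\in E$. By (4.3), the best feasible points in this box are exactly the points of $Z$ that correspond to minimizers over $X$.

All these points are interior to the box. If a feasible point outside the box were equally good or better, convexity would give a best point on the boundary of the box. Hence we have found all optimal solutions of (2.2)–(2.3). They are sorted, and each $f_j$ is strictly increasing on its window, so Theorem 1 completes the proof. □

# 5 Universality of problem $Q \mid p_j=p, \text{pmtn} \mid \sum (C_j+T_j)$

Theorem 3 uses steep cost functions designed for the purpose. We now allow only the slopes 1 and 2, and the constraints are encoded in the due dates.

**Theorem 4** *Given (4.1), one can construct in polynomial time an instance of problem $Q \mid p_j=p, \text{pmtn} \mid \sum(C_j+T_j)$ with speeds in $\{1,2\}$, a number $B$ and an affine map with the following properties. No schedule costs less than $B$. The map sends the set of completion time vectors of the ordered schedules of cost $B$ onto $X$. Each of its coordinates depends only on the sum of the completion times of $m$ consecutive jobs.*

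**Proof:** Evaluate each $A_ix$ by polynomially many additions and subtractions. Introduce a variable for every intermediate result, and write its defining equation as two inequalities. Then divide all variables by a common bound on these results and on the $|b_i|$. After renaming, $X\subseteq[-1,1]^N$ is described completely by inequalities of the form

$$\text{(a sum of one, two or three terms }\pm x_l)\le c,\qquad |c|\le1. \tag{5.1}$$

Let $\Delta=2N+3$. Take $2\Delta$ machines of speed 2 and $\Delta$ machines of speed 1, so $m=3\Delta$. The jobs form rounds $t=0,1,\dots,\rho$. Each round consists of $\Delta$ *S-jobs*, then $\Delta$ *W-jobs*, then $\Delta$ *D-jobs*. Every job will be either *linked* or *loose*.

*Registers.* We choose these labels by describing a computation on registers $\omega_1,\dots,\omega_\Delta,\delta_1,\dots,\delta_\Delta$. In this order, they correspond to the W-jobs and D-jobs of a round. They hold linear forms in $x$, all zero after round 0. Round $t\ge1$ has an input $\xi_t$, which is a variable $x_l$ in an *input round* and 0 otherwise. The registers are updated from left to right:

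- a loose register obeys $\omega_i^t=\omega_i^{t-1}+\delta_i^{t-1}-\xi_t$ or $\delta_i^t=\delta_i^{t-1}$, respectively;
- a linked register takes the new value of its left neighbour;
- $\omega_1$ may be linked only in an input round, and it then takes the value $\xi_t$.

Registers are loose unless stated otherwise. In particular, $\delta_{\Delta-1}$ and $\delta_\Delta$ are loose for all $t\geq1$ and remain zero.

For $l=N,N-1,\dots,1$, perform the following four rounds. They start and end with all $\omega_i=0$.

| Input | Linked registers | $\omega_1$ | $\omega_{\Delta-1}$ | Effect on $\delta$ |
|---|---|---|---|---|
| $x_l$ | $\omega_1,\dots,\omega_{\Delta-1},\ \delta_1,\dots,\delta_{2l+1}$ | $x_l$ | $x_l$ | $\delta_1=\dots=\delta_{2l+1}=-x_l$ |
| $0$ | none | $0$ | $x_l$ | none |
| $0$ | $\omega_\Delta,\ \delta_1,\dots,\delta_{2l}$ | $-x_l$ | $x_l$ | $\delta_1=\dots=\delta_{2l}=x_l$ |
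| $0$ | $\omega_2,\dots,\omega_\Delta,\ \delta_1,\dots,\delta_{2l-1}$ | $0$ | $0$ | $\delta_1=\dots=\delta_{2l-1}=0$ |

Afterwards, $\delta_1=0$, $\delta_{2l}=x_l$ and $\delta_{2l+1}=-x_l$ for all $l$. There are no further input rounds.

Each inequality (5.1) now reads $\delta_{i_1}+\dots+\delta_{i_h}\le c$ with $2\le i_1\le\dots\le i_h$. We spend $h+1$ rounds on it. In the $e$-th of these, for $e<h$, link the registers $\omega_i$ with $i_e<i\le i_{e+1}$. In the $h$-th, say round $t$, link nothing. Then $\omega^t_{i_h}$ is the left-hand side of the inequality. In round $t+1$, link $\omega_2,\dots,\omega_\Delta$, which resets all $\omega_i$ to zero. The $i_h$-th S-job of round $t+1$ is the *check job* of the inequality.

It remains to label the other jobs. All jobs of round 0 are linked. All S-jobs are linked, except the first S-job of each input round.

*The instance.* Put $p=20\Delta$. For $i=1,\dots,\Delta$ and $k>m$, define

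$$\hat C_i=\frac p2,\qquad \hat C_{\Delta+i}=\frac p2+2i,\qquad \hat C_{2\Delta+i}=\frac{3p}4-2(\Delta+1-i),\qquad \hat C_k=\frac{p+\hat C_{k-2\Delta}+\hat C_{k-3\Delta}}2.$$

In these four ranges, the increments of $(L\hat C)_k-kp$ are $0$, $4i$, $-4(\Delta+1-i)$ and $0$. So $\hat C$ satisfies (2.3), and $(L\hat C)_k=kp$ for $k\le\Delta$ and for $k\ge m$.

The gap $\hat C_k-\hat C_{k-1}$ is zero for $2\le k\le\Delta$ and at least 2 for $\Delta<k\le m+1$. Every later gap is the mean of the gaps at $k-2\Delta$ and $k-3\Delta$. Hence all gaps with $k>\Delta$ are at least 1.

Define $\beta_k$ as follows:

- $\beta_k=0$ for the jobs of round 0 and for the loose W-jobs and D-jobs;
- $\beta_k=2^{-t}c$ for a check job in round $t+1$ whose inequality has right-hand side $c$;
- $\beta_k=8$ for all other jobs.

Put $\varepsilon=1/(8+2\|L^{-1}\beta\|_\infty)$ and $C^0=\hat C+\varepsilon L^{-1}\beta$. The due dates are

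$$d_k=\begin{cases}C_k^0&\text{for a linked job,}\\ C_k^0+4\varepsilon&\text{for a loose S-job,}\\ C_k^0-4\varepsilon&\text{for a loose W-job or D-job.}\end{cases}$$

They agree with $\hat C$ in round 0 and differ from it by at most $1/2$ elsewhere. So they are sorted, and the cost functions are admissible.

Let $\mathcal J$ be the set of indices of all W-jobs and D-jobs. In $(LC)_{(t+1)m}$, the S-jobs of round $t$ have coefficient 1, its other jobs have coefficient 2, and no further jobs occur. Every solution of (2.3) therefore satisfies

$$\sum_j(C_j+T_j)\ge\sum_{t=0}^\rho(LC)_{(t+1)m}-\sum_{j\in\mathcal J}d_j\ge\sum_{t=0}^\rho(t+1)mp-\sum_{j\in\mathcal J}d_j=:B.$$

The cost equals $B$ if and only if

$$C_j\le d_j\ \ (j\notin\mathcal J),\qquad C_j\ge d_j\ \ (j\in\mathcal J),\qquad (LC)_k=kp\ \ (k=m,2m,\dots,n). \tag{5.2}$$

Write $C=C^0+\varepsilon z$, and let $u_k$ be the prefix sums of $z$. For $k\le\Delta$ and $k\ge m$, the inequality $(LC)_k\ge kp$ becomes

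$$2u_k-u_{k-2\Delta}-u_{k-3\Delta}\ge-\beta_k. \tag{5.3}$$

Denote by $S_i^t,W_i^t,D_i^t$ the values of $u$ at the $i$-th S-job, W-job and D-job of round $t$. For $t\geq1$, the left-hand sides of (5.3) at these jobs are

$$2S_i^t-W_i^{t-1}-S_i^{t-1},\qquad 2W_i^t-D_i^{t-1}-W_i^{t-1},\qquad 2D_i^t-S_i^t-D_i^{t-1}.$$

Put $V_t=S_\Delta^t$, $G_t=D_\Delta^t$, $G_{-1}=0$ and $\xi_0=0$. The affine map is

$$x_l=2^t(G_t-G_{t-1}),\qquad\text{where }t\text{ is the input round of }x_l. \tag{5.4}$$

Here $G_t-G_{t-1}$ is the sum of the $z_j$ over round $t$, so the map has the stated form.

*From a schedule to a point of $X$.* Consider an ordered schedule of cost $B$. Define $x$ by (5.4), and evaluate all registers and inputs at this $x$. By (5.2), the sequence $u$ does not increase at a linked S-job and does not decrease at any other linked job. Moreover,

$$2G_t=V_t+G_{t-1}. \tag{5.5}$$

Consequently, $S_i^t\ge V_t$ in every round. Outside the input rounds, we also have $S_i^t\le G_{t-1}$, and hence $G_t\le G_{t-1}$. Thus $G_t\le G_{t-1}+2^{-t}\xi_t$ for all $t$, with equality in the input rounds. We claim that

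$$W_i^t\ge G_{t-1}+2^{-t}(\omega_i^t+\xi_t)\ge G_t+2^{-t}\omega_i^t,\qquad D_i^t\ge G_t+2^{-t}\delta_i^t. \tag{5.6}$$

The middle inequality has just been shown. We prove the other two by induction on the job index.

In round 0, we have $V_0\le0$, while (5.3) for $k=\Delta$ gives $V_0\ge0$. So $V_0=G_0=0$, and (5.6) holds because all jobs of this round are linked.

Let $t\ge1$. A linked job inherits its bound from its predecessor. If the first W-job is linked, then $t$ is an input round, and $W_1^t\ge V_t=G_{t-1}+2^{1-t}\xi_t$, as required. For a loose W-job or D-job, (5.3) and (5.5) give, respectively,

$$W_i^t\ge\tfrac12(W_i^{t-1}+D_i^{t-1})\ge G_{t-1}+2^{-t}(\omega_i^{t-1}+\delta_i^{t-1}),$$

$$D_i^t\ge\tfrac12(V_t+D_i^{t-1})\ge G_t+2^{-t}\delta_i^{t-1}.$$

By the update rules, this proves (5.6).

Now let the $i$-th S-job of round $t+1$ be a check job. Neither $t$ nor $t+1$ is an input round, so

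$$2^{-t}c\ge W_i^t+S_i^t-2S_i^{t+1}\ge G_{t-1}+2^{-t}\omega_i^t+V_t-2G_t=2^{-t}\omega_i^t.$$

Thus $x$ satisfies all inequalities (5.1).

*From a point of $X$ to a schedule.* Given $x\in X$, define $u$, and with it $z$ and $C$, by

$$G_t=\sum_{e\le t}2^{-e}\xi_e,\qquad S_i^t=G_t+2^{-t}\xi_t,\qquad W_i^t=G_t+2^{-t}\omega_i^t,\qquad D_i^t=G_t+2^{-t}\delta_i^t.$$

This is consistent because $\delta_\Delta^t=0$, and (5.4) holds. By induction, the registers are at most $2^t-1$ in absolute value after round $t$. Hence $|u_k|\le2$ and $|z_k|\le4$.

The update rules give $z_k=0$ for every linked job. In particular, $C=\hat C$ in round 0. In later rounds, the left-hand side of (5.3) is $0$ for a loose W-job or D-job, it is $-2^{-t}\omega_i^t\ge-2^{-t}c$ for a check job in round $t+1$, and it is at least $-8$ for every other job. So $C$ satisfies (2.3) and (5.2). It is sorted, since it differs from $\hat C$ by at most $1/2$ after round 0. By Theorem 1, it is the completion time vector of an ordered schedule of cost $B$. □

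# 6 Problem $Q \mid p_j=p, \text{pmtn} \mid \sum g(C_j-d_j)$

Fix a convex non-decreasing piecewise linear function $g$ on $\mathbb R$, with finitely many pieces and rational data. For sorted due dates, the functions $g(t-d_j)$ are admissible.

Suppose that $g$ has at most one positive slope. Up to an additive constant and a change of due dates, the criterion is then a non-negative multiple of $\sum C_j$ or $\sum T_j$, and Theorem 2 applies. We show that every other $g$ is universal. The construction uses many different speeds, but it is very economical.

**Theorem 5** *Let $g$ have two different positive slopes. Given (4.1), one can construct an instance with $n=m=2N(r+N+2)$ and a number $B$ with the following properties. No schedule costs less than $B$. The completion time vectors of the ordered schedules of cost $B$ are in affine bijection with $X$, and $x_l$ is an affine function of $C_{2l-1}$. The construction takes $\tilde O(n)$ arithmetic operations and produces numbers of polynomial length.*

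**Proof:** Some breakpoint of $g$ has positive slopes on both sides. After shifting and scaling $g$, there are constants $0<\lambda<1$ and $\eta>0$ such that $g(t)=\lambda t$ on $[-\eta,0]$ and $g(t)=t$ on $[0,\eta]$. The construction works for any $p\ge1$ and gives due dates of at least $p-1$. So the shift can be undone without making a due date negative.

Append the inequalities $-x_l\ge-1$ to the system, which then has $r'=r+N$ rows. Scale the rows so that $|A_{il}|\le1$ and $|b_i|\le1$. There are three classes of jobs:

- the *variable jobs* $k_l=2l-1$, for $l=1,\dots,N$;
- the *row jobs* $j_i=2N(i+1)+1$, for $i=1,\dots,r'$;
- all remaining jobs.

The differences $j_i-k_l$ are pairwise distinct and lie between $2N+2$ and $n-2N$. Define the polynomial

$$a(\zeta)=\sum_qa_q\zeta^q=\sum_{i,l}A_{il}\big(\zeta^{j_i-k_l}-\zeta^{2N}\big).$$

Then $a_{j_i-k_l}=A_{il}$ and $\sum_qa_q=0$. Put

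$$\kappa=\tfrac12\min\{\lambda,1-\lambda\},\qquad \mu=\frac{\kappa^n}{1+\sum_q|a_q|},\qquad h(\zeta)=\sum_q h_q\zeta^q=1-\lambda\zeta+\mu a(\zeta).$$

The speeds $s_0,\dots,s_{n-1}$ are the first $n$ coefficients of the power series $1/h(\zeta)$. Thus $s_0=1$ and $s_k=\lambda s_{k-1}-\mu\sum_qa_qs_{k-q}$. If $\kappa^i\le s_i\le1$ for $0\le i<k$, then $|s_k-\lambda s_{k-1}|\le\kappa^n\le\kappa s_{k-1}$, and hence

$$\kappa s_{k-1}\le s_k\le(1-\kappa)s_{k-1}.$$

By induction, the speeds are positive and decreasing.

By construction, $H=L^{-1}$ has the entries $H_{jk}=h_{j-k}$, and $\sum|h_q|<2$. Let $C^0=H(p,2p,\dots,np)^T$. Then $C_1^0=p$ and $C_j^0-C_{j-1}^0=p\sum_{q<j}h_q\ge\kappa$. With $\varepsilon=\min\{\kappa,\eta\}/4$, set

$$d_{k_l}=C_{k_l}^0+2\varepsilon,\qquad d_{j_i}=C_{j_i}^0+\varepsilon\mu b_i,\qquad d_j=C_j^0-2\varepsilon\ \text{ for the remaining jobs.}$$

These due dates are sorted.

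Put $w_j=\lambda$ for the variable jobs, $w_j=1$ for the other jobs, and $w_j=0$ for $j>n$. The vector $y=H^Tw$ has the entries

$$y_k=w_k-\lambda w_{k+1}+\mu\sum_qa_qw_{k+q}.$$

If $k$ is a variable job and $a_q\ne0$, then $2N<k+q\le n$. Hence $y_k=\mu\sum_qa_q=0$. For every other job, $y_k\ge1-\lambda-\kappa^n>0$.

Let $B=\sum w_j(C_j^0-d_j)$. Every solution of (2.3) has the form $C=C^0+\varepsilon H\sigma$ with $\sigma\ge0$. Since $g(t)\ge\max\{\lambda t,t\}$ for all $t$,

$$\sum_jg(C_j-d_j)\ge\sum_jw_j(C_j-d_j)=B+\varepsilon\sum_ky_k\sigma_k\ge B. \tag{6.1}$$

If $\sigma$ vanishes outside the variable jobs and $x_l=\sigma_{k_l}$, then

$$C_{k_l}=C_{k_l}^0+\varepsilon x_l,\qquad C_{j_i}-d_{j_i}=\varepsilon\mu(A_ix-b_i). \tag{6.2}$$

First, consider an ordered schedule of cost $B$. Equality in (6.1) forces $\sigma$ to vanish outside the variable jobs. It also forces $C_{j_i}\ge d_{j_i}$, because $g(t)>t$ for $t<0$. By (6.2), $x\in X$.

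Next, let $x\in X$, and define $\sigma$ and $C$ accordingly. Then $|C_j-C_j^0|<2\varepsilon$, so $C$ is sorted and satisfies (2.3). Moreover, $C_j-d_j$ lies in $(-\eta,0]$ for the variable jobs and in $[0,\eta)$ for all others. Hence (6.1) holds with equality. By Theorem 1, $C$ is the completion time vector of an ordered schedule of cost $B$.

Inverting the power series takes $\tilde O(n)$ operations [5], and all other data take $O(n)$ operations. If $\theta$ is a common denominator of the coefficients of $h$, then $\theta^ks_k$ is an integer and $s_k\le1$. Hence all numbers have polynomial length. □

**Corollary 1** *Let $g$ have two different positive slopes, and let $\gamma\ge1$. Suppose that the completion times of an optimal schedule can be computed with $\tilde O(n^\gamma)$ arithmetic operations when $m=n$. Then $\tilde O(D^{2\gamma})$ operations suffice to solve any linear program with integer data and at most $D$ variables and $D$ constraints, or to decide that it has no optimal solution.*

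**Proof:** The optimal primal-dual pairs are described by an integer system $Ax\ge b$, $x\ge0$, with $O(D)$ rows and columns. If it is feasible, Cramer's rule gives a solution whose coordinates are at most $U=\prod_i(1+|b_i|+\sum_l|A_{il}|)$. Dividing the variables by $U$ gives the form (4.1). Apply Theorem 5, for which $n=O(D^2)$. Sort the optimal completion times, compare their cost with $B$, and read off $x$ from (6.2). □

Thus, matching the bound $\tilde O(n)$ of Theorem 2 for $\sum(C_j+T_j)$ would solve dense linear programs with $\tilde O(D^2)$ operations. To our knowledge, no such bound is available even for systems of linear equations. Matching the bound $O(n\log n+mn)$ would give $\tilde O(D^4)$ operations regardless of the size of the coefficients, whereas the bound of [14] is $O(D^{50})$.

# 7 Concluding Remarks

For feasible bounded programs with rational linear constraints and Lipschitz costs, the reduction of Kravchenko and Werner can be reversed. Their main application, total tardiness, lies on the easy side of the boundary and needs no linear programming. Adding total completion time to it already allows arbitrary bounded rational linear systems to be expressed.

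All our constructions use an unbounded number of machines, and their numbers have polynomial length but are not polynomially bounded when scaled to integers. We leave open how much can be expressed with polynomially bounded integer data, whether Theorem 4 holds with a single fast machine, and whether $\sum(C_j+T_j)$ can be minimized with nearly linearly many operations for every fixed $m$.
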